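# Robust Multi-task Regression with Gross Errors and Unknown Noise: Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple-response regression with row-sparse coefficients and sparse gross errors in the responses. The gross errors may depend on the design and the coefficients, but not on the noise. We construct an estimator that is told neither the noise distributions nor the number of gross errors. We bound its error for *every* noise distribution, without the signal bound required by Xu and Leng (2012). For Gaussian and Cauchy noise, and for Laplace noise when the sparsity is at least logarithmic, the bound matches a minimax lower bound for *known* noise up to a constant. With Laplace noise the squared error decays like $n^{-2/3}$, even when a fixed fraction of every task is corrupted. For Gaussian designs, a polynomial-time variant loses only logarithmic factors.

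## 1 Introduction

When $q$ regression tasks use the same $S$ out of $p$ features, the cost of finding those features can be shared. With $n$ samples and Gaussian noise of variance $\sigma^2$, the optimal squared error is of order $\sigma^2S(q+\log(ep/S))/n$ (Lounici et al., 2011).

Xu and Leng (2012) considered this problem when $s$ of the responses carry gross errors. They analyzed a convex program under the assumption $\|X\Theta^*\|_\infty\le\tau$. If the entries of the design $X$ are scaled to be of order one, their main theorem gives

$$\|\hat\Theta-\Theta^*\|_F^2\lesssim \sigma^2\frac{S(q+\log(pn))}{n}+\frac sn\big(\sigma^2\log(nq)+\tau^2\big).\tag{1}$$

(Their Theorem 2 prints $\tau$ where substitution in their Theorem 1 gives $\tau\sqrt s$.) They left the relaxation of the assumption on $\tau$ open.

Let $\epsilon_j$ be the corrupted fraction of task $j$. Later single-task results suggest that the last term of (1) should be $\sigma^2\sum_j\epsilon_j^2$. We obtain a term of this order for every noise distribution, and then go below it. The gain is logarithmic for Gaussian noise and polynomial for Laplace noise, and it requires no knowledge of the noise.

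The idea is as follows. A gross error translates the distribution of a residual, so it cannot enlarge any translation-invariant seminorm of that distribution. Choose a seminorm that sees only frequencies near $\omega$. The gross errors then have relative effect $O(\epsilon_j)$, while a small coefficient error $r$ has relative effect of order $\omega r$. The unknown size of the seminorm multiplies both effects. Errors of order $\epsilon_j/\omega$ can therefore be detected, at every frequency that is visible above the sampling fluctuations.

We now turn to related work. For one task, penalized estimators were analyzed by Nguyen and Tran (2013), Dalalyan and Thompson (2019), Chinot (2020), Thompson (2020) and Minsker et al. (2022). The best of these bounds are of order $S\log(ep/S)/n+\epsilon^2$, up to logarithms. Gao (2020) treats group sparsity when whole samples are contaminated. If the gross errors may depend on the noise, the term $\epsilon^2$ is unavoidable (Chen et al., 2016; Diakonikolas et al., 2026a). If they are independent of both noise and design, it disappears (d'Orsi et al., 2021). Diakonikolas et al. (2026a) obtain $p/n+\epsilon^2/\log(e+n\epsilon^2/p)$ for Gaussian data with arbitrary outliers at *random* positions. Their gain comes from the tails of the covariates and relies on that randomness.

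Gross errors that are fixed parameters form the mean-shift model (She & Owen, 2011). For a Gaussian location parameter, Kotekal and Gao (2024), following Cai and Jin (2010), used high frequencies to obtain the minimax rate $1/n+\epsilon^2/\log(e+n\epsilon^2)$ for $\epsilon\le1/4$. This is the closest predecessor of our work. Multivariate means and other noise laws are studied by Diakonikolas et al. (2025, 2026b) and Kalavasis et al. (2026). These papers concern location, with noise from a specified family.

Several of our tools are classical. Adaptation to unknown noise in clean regression goes back to Bickel (1982). Chambers and Heathcote (1981) used the characteristic function of residuals, and Manski (1983) used independence between residuals and covariates. We turn tests into an estimator as in Birgé (2006). Our lower bound uses moment matching, as in Lepski et al. (1999).

**Notations:** The rows of $X$ are $x_i^\top$ and the columns of $\Theta$ are $\theta_j$. For an index set $A$, the matrix $\Theta_A$ is $\Theta$ with everything outside $A$ set to zero, and $A^\perp$ is the complement of $A$. The length of an interval $J$ is $|J|$. Positive constants $c,C$, and those implied by $\asymp$, depend only on the constant $K$ below.

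## 2 Problem Formulation and the Main Results

We observe $X\in\mathbb R^{n\times p}$, with $n\ge3$, and

$$Y=X\Theta^*+W+G^*\in\mathbb R^{n\times q}.$$

The matrices $X,\Theta^*,G^*$ are deterministic; by conditioning, they may be random and jointly independent of $W$. The entries of $W$ are independent, and those in column $j$ have a common law $P_j$. **The laws $P_j$ are arbitrary and unknown.** Fix $1\le S\le p$.

**Condition 1.** For some $K\ge1$ and all $2S$-sparse $u$,

$$\frac{\|u\|_2}{K}\le\min_{t\in\mathbb R}\frac{\|Xu-t\mathbf 1\|_1}{n},\qquad \frac{\|Xu\|_2}{\sqrt n}\le K\|u\|_2.$$

Restricted eigenvalues alone cannot give a bound free of $\tau$: if a column of $X$ is supported on one sample, one gross error can hide its coefficient. The minimum over $t$ excludes an intercept, which cannot be separated from the location of $P_j$.

The estimator uses $S$, $K$, a confidence parameter $D\ge S\log(ep/S)$, and a bound $B\in(0,\infty]$ on $\max_j\|\theta_j^*\|_2$. The choice $B=\infty$ is allowed. Define

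$$k(y)=\int_1^3(1-|\xi-2|)e^{\mathrm i\xi y}\,d\xi=e^{2\mathrm iy}\Big(\frac{\sin(y/2)}{y/2}\Big)^2,$$

$$\nu(Q,z)=\min\Big\{\sqrt{\frac zn},\ \sqrt{\frac{Q(z+\log n)}n}+\frac{z+\log n}n\Big\}.$$

*Step 1: a vote within one task.* Let $y$ be a column of $Y$, let $\theta\ne\theta'$ be $S$-sparse, and let $z\ge1$ be a level. Put $\delta=1/(100K^3)$, and let $r$ be the integer power of two with $r\le\|\theta-\theta'\|_2<2r$. Round the entries of $\theta,\theta'$ to the nearest multiples of $\delta r/\sqrt S$, obtaining $\bar\theta,\bar\theta'$.

Let $b=X(\bar\theta-\bar\theta')$, and let $\operatorname{med}$ be the midpoint of its set of medians. Set $\zeta_i=\operatorname{sign}(b_i-\operatorname{med})$ when $b_i\ne\operatorname{med}$. Give any remaining $\zeta_i$ the common value in $[-1,1]$ that makes $\sum_i\zeta_i=0$. For $\vartheta\in\{\bar\theta,\bar\theta'\}$ put

$$N_\omega(\vartheta)=\sup_{t\in\mathbb R}\Big|\frac1n\sum_i\zeta_i\,k\big(\omega(y_i-x_i^\top\vartheta+t)\big)\Big|.$$

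Let $\hat Q(\omega)$ be the largest fraction of the residuals $y_i-x_i^\top\vartheta$ in an interval of length $1/\omega$, maximized over the two choices of $\vartheta$. For a sufficiently large constant $C_1$, find the largest $\omega$ in the grid $\{2^{-m}\delta/r:m=0,1,\dots\}$ such that

$$|N_\omega(\bar\theta)-N_\omega(\bar\theta')|>\lambda(\omega):=C_1\nu(\hat Q(\omega),z).$$

The task votes for the candidate with the smaller $N_\omega$ at that frequency. It abstains if there is no such frequency.

*Step 2: combining the tasks.* The candidates are the rational matrices with at most $S$ non-zero rows and column norms at most $B$. For two distinct candidates put

$$w_j=\frac{\|\theta_j-\theta_j'\|_2^2}{\|\Theta-\Theta'\|_F^2},\qquad z_j(w)=S+\log(1+qw_j)+Dw_j.$$

Task $j$ votes at level $z_j(w)$ and has weight $w_j$. Thus the cost $D$ of finding the support is divided among the tasks. We say that $\Theta$ *beats* $\Theta'$ if its votes have total weight above $1/2$.

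*Step 3: selection.* Let $\mathcal D(\Theta)$ be the supremum of the Frobenius distances from $\Theta$ to the candidates it does not beat, itself included. Two candidates cannot beat each other, so $\|\Theta-\Theta'\|_F\le\max\{\mathcal D(\Theta),\mathcal D(\Theta')\}$. If $\inf\mathcal D>0$, let $\hat\Theta$ be the first candidate in a fixed enumeration with $\mathcal D\le2\inf\mathcal D$. Otherwise all minimizing sequences converge to one limit, which we take as $\hat\Theta$. In both cases

$$\|\hat\Theta-\Theta\|_F\le2\mathcal D(\Theta)\quad\text{for every candidate }\Theta.\tag{2}$$

### Main results

The noise enters the bound through

$$a_j(\omega)=\sup_t\big|\mathbb E\,k(\omega(W_{1j}+t))\big|,\qquad Q_j(\omega)=\sup_tP_j\big([t,t+1/\omega]\big),$$

and the length $\ell_j$ of a shortest interval of $P_j$-mass at least $3/4$. Define the noise-to-signal ratio up to frequency $\omega$ by

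$$\eta_j(\omega,z)=\sup_{0<\omega'\le\omega}\frac{\nu(Q_j(\omega'),z)}{a_j(\omega')}.$$

For a sufficiently small constant $c_0$, call $\omega$ *admissible* if $\epsilon_j+\eta_j(\omega,z)\le c_0$. With $\inf\emptyset=\infty$, put

$$\rho_j(z)=2^{-n}\ell_j+\inf_{\omega\text{ admissible}}\frac{\epsilon_j+\eta_j(\omega,z)}{\omega}.$$

**Theorem 1.** *Assume Condition 1. Let $A$ be any set of $S$ rows of $\Theta^*$, and let $M$ be any set of entries of $G^*$, with $n\epsilon_j$ of them in column $j$. Let $h_j$ be column $j$ of $X\Theta^*_{A^\perp}+G^*_{M^\perp}$. With probability at least $1-e^{-2D}$,*

$$\|\hat\Theta-\Theta^*_A\|_F^2\le C\sup_w\sum_{j=1}^q\min\{B,\rho_j(z_j(w))\}^2+\frac C{n^2}\sum_{j=1}^q\|h_j\|_1^2,\tag{3}$$

*where the supremum is over probability vectors $w\in\mathbb R^q$.*

The second term accounts for approximate sparsity. We note three consequences for the first term.

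*Every noise law.* Since $|k|\le1$ and $|k(y)-1|\le2|y|$, we have $a_j(\omega)\ge2/5$ when $\omega\ell_j\le1/15$. Also $\sum_jz_j(w)\le2Sq+D$. Hence, if $n\ge C(D+\log q)$ and $\max_j\epsilon_j\le c$, the first term is at most

$$C\max_j\ell_j^2\,\Big(\frac{Sq+D}n+\sum_j\epsilon_j^2\Big).$$

This removes $\tau$ and $\log(nq)$ from (1), and replaces $s/n=\sum_j\epsilon_j$ by $\sum_j\epsilon_j^2$. No moments or symmetry are needed.

*A fixed corrupted fraction.* Suppose the characteristic function of $P_j$ does not vanish identically on any interval $[\omega,3\omega]$. Then $a_j$ is positive and lower semicontinuous, and it tends to $1$ at zero. So $\rho_j(z)\to0$ as $z/n\to0$, for every fixed $\epsilon_j<c_0$.

*Heavily corrupted tasks.* At most $s/(cn)$ tasks have $\epsilon_j>c$, and each contributes at most $CB^2$. For row-sparse $\Theta^*$, the assumption of Xu and Leng permits $B=K\tau$. Only these tasks then give rise to the term $\tau^2s/n$ of (1).

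To show that Theorem 1 is sharp, we specialize it.

**Condition 2.** The matrix $\Theta^*$ has at most $S$ non-zero rows. Column $j$ of $G^*$ has at most $s_j=n\epsilon_j$ non-zero entries, where $s_j\le n$ is an integer. The entries of $W/\sigma$ are all standard Gaussian, all standard Cauchy, or all standard Laplace.

In these three cases let, respectively,

$$L(t)=\log(e+t),\qquad L(t)=\log^2(e+t),\qquad L(t)=(1+t)^{2/3}.$$

Take $D=S\log(ep/S)$ and $B=\infty$, and define

$$F(\alpha,\beta)=\frac{\alpha+\beta}{L(\beta/\alpha)},\qquad R=\sum_{j=1}^qF\Big(\frac Sn,\epsilon_j^2\Big)+F\Big(\frac Dn,\sum_{j=1}^q\epsilon_j^2\Big).$$

**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) Suppose $n\ge C(D+\log q)$ and $\max_j\epsilon_j\le c$. In the Laplace case suppose also $S\ge\log(nq)$. Then $\|\hat\Theta-\Theta^*\|_F^2\le C\sigma^2R$ with probability at least $1-e^{-2D}$. Without the extra Laplace assumption, the same holds with $S+\log(nq)$ in place of $S$ in the first sum of $R$.*

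*(b) For every estimator, even one that knows the noise law, $\sigma$ and all $s_j$, there is a pair $(\Theta^*,G^*)$ as in Condition 2 for which the squared Frobenius error is at least $c\sigma^2R$ with probability at least $1/3$.*

The first sum in $R$ is the cost of estimation on a known support. The last term is the cost of finding the support. If all $\epsilon_j$ equal a small constant, Laplace noise gives $R\asymp q(S/n)^{2/3}+q^{1/3}(D/n)^{2/3}$, whereas $\sum_j\epsilon_j^2\asymp q$.

An estimate of $G^*$ follows. Let $\hat G$ keep the $s=\sum_js_j$ largest entries of $Y-X\hat\Theta$ in absolute value. The usual hard-thresholding inequality gives $\|\hat G-G^*\|_F\le2\sqrt{2s}\|W\|_\infty+2K\sqrt n\|\hat\Theta-\Theta^*\|_F$. We claim optimality only for $\hat\Theta$.

**Example 1.** If $X$ has i.i.d. $\mathcal N(0,1)$ entries and $n\ge CS\log(ep/S)$, Condition 1 holds with a universal $K$ with probability at least $1-e^{-cn}$. This follows from Gaussian concentration and a net argument, using $\|Xu-t\mathbf1\|_1\ge\sum_{i\le n/2}|(x_{2i}-x_{2i-1})^\top u|$.

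## 3 Computation

We have no efficient way to compute $\hat\Theta$. The following algorithm treats each column $y$ separately. It combines iterative hard thresholding (Blumensath & Davies, 2009) with the selection rule of Goldenshluger and Lepski (2011).

Assume $B<\infty$, and put $z_*=S\log(npq)\log n$. Let $H_S$ keep the $S$ largest entries of a vector in absolute value. The universal constants $c_1,c_2,C_4$ are fixed in Section 7. Start from $\theta=0$. For $m=0,\dots,2n$, set $\omega=\omega_m=2^mc_1/(nB)$ and repeat the following $\lceil\log_2n\rceil$ times.

1. Let $\hat r_i=y_i-x_i^\top\theta$ and $\hat\Gamma(t)=n^{-1}\sum_ik(\omega(\hat r_i+t))$. Find $t$ for which $\hat a=|\hat\Gamma'(t)|/\omega$ is within $1/n$ of its supremum. Put $\hat\nu=\nu(\hat Q,z_*)$, where $\hat Q$ is the largest fraction of the $\hat r_i$ in an interval of length $1/\omega$.
2. If $\hat\nu>c_2\hat a$, leave both loops. Otherwise update
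$$\theta\leftarrow H_S\Big(\theta+\operatorname{Re}\frac{n^{-1}\sum_ix_i\,k(\omega(\hat r_i+t))}{\hat\Gamma'(t)}\Big).$$

For each completed stage $m$, let $\theta^{(m)}$ be its last iterate, let $\hat\eta_m$ be its largest ratio $\hat\nu/\hat a$, and put $\mu_m=C_4\hat\eta_m/\omega_m$. Among the completed stages, minimize

$$\operatorname{crit}(m)=\mu_m+\max_{m'\ge m}\big(\|\theta^{(m)}-\theta^{(m')}\|_2-\mu_{m'}\big)_+.$$

Output the projection of the selected iterate on the ball of radius $B$, or $0$ if no stage was completed.

In step 1 it suffices to search a grid of spacing $c/(n\omega)$ within distance $Cn/\omega$ of the points $-\hat r_i$. So the algorithm uses $\operatorname{poly}(n,p,q)$ arithmetic operations and evaluations of elementary functions.

**Theorem 3.** *Let $X$ have i.i.d. $\mathcal N(0,1)$ entries, and let $(X,\Theta^*,G^*)$ be independent of $W$. Let $\Theta^*,G^*$ be sparse as in Condition 2, and let the laws $P_j$ be arbitrary. Define $\tilde\rho_j$ as $\rho_j$, with a small universal $c_0$ and with $\tilde\epsilon_j=\epsilon_j\sqrt{\log(e/\epsilon_j)}$ in place of $\epsilon_j$. With probability at least $1-1/n$, the outputs satisfy*

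$$\|\tilde\theta_j-\theta_j^*\|_2\le C\tilde\rho_j(z_*)+C2^{-n}B\qquad\text{for all }j.$$

Under Condition 2, with $z_*\le cn$ and $\max_j\epsilon_j\le c$, inequality (8) below turns this into a squared Frobenius error of at most $C\sigma^2R\log^2(npq)+Cq4^{-n}B^2$.

## 4 Conclusion

The cost of gross errors in multi-task regression depends on the high-frequency content of the noise. For the three laws of Theorem 2, the optimal cost can be attained without knowing the law.

The hypotheses differ from those of Xu and Leng. Their main theorem is deterministic and needs only restricted eigenvalues. We drop the signal bound, but require Condition 1 and independent noise that the gross errors do not see. We do not know whether the logarithmic losses in Theorem 3, or the assumption $S\ge\log(nq)$ for Laplace noise, can be avoided.

## 5 Proof of Theorem 1

The proof has three parts. We collect two tools, show that a single vote is correct when the candidates are far enough apart, and then combine the votes. In the first two parts the task is fixed and its index is dropped.

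### 5.1 Band-limited Averages and Uniform Deviations

Write $\Gamma(t)=\mathbb E\,k(\omega(W_1+t))$, so that $\|\Gamma\|_\infty=a(\omega)$.

**Lemma 1.** *(i) $\omega a(\omega)\le\|\Gamma'\|_\infty\le3\omega a(\omega)$ and $\|\Gamma''\|_\infty\le9\omega^2a(\omega)$.*

*(ii) For $\phi\in\{k,k'\}$ and every finite signed measure $\mathfrak m$,*
$$\sup_t\Big|\int\phi(\omega(y+t))\,d\mathfrak m(y)\Big|\le C\sup_{|J|\le1/\omega}|\mathfrak m(J)|.$$

*Proof.* Bernstein's inequality states that $\|g'\|_\infty\le\omega\|g\|_\infty$ if $g$ is the Fourier transform of a finite complex measure on $[-\omega,\omega]$. The spectrum of $\Gamma$ lies in $[\omega,3\omega]$, which gives the upper bounds. Moreover $\Gamma(t)=e^{2\mathrm i\omega t}g(t)$, where $g$ has spectrum in $[-\omega,\omega]$. Hence $\|\Gamma'\|_\infty\ge(2\omega-\omega)a(\omega)$.

For (ii), split the line into the intervals on which $\omega(y+t)\in[l,l+1)$, $l\in\mathbb Z$. Integrate by parts on each, and sum using $|\phi(y)|+|\phi'(y)|\le C/(1+y^2)$. □

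Let $\mathbb P_n$ be the empirical measure of the independent points $(x_i,y_i)$, and let $\bar{\mathbb P}=\mathbb E\,\mathbb P_n$. We use classes of sets of the form

$$E(u,I,\vartheta,J)=\{(x,y):x^\top u\in I,\ y-x^\top\vartheta\in J\},$$

where $I,J$ are intervals. Each such set is an intersection of at most four half-spaces.

**Lemma 2.** *Let such a class have VC dimension $d_0$ and growth function $\Pi$. For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:*

$$\text{(i) }\ \sup_E|\mathbb P_nE-\bar{\mathbb P}E|\le C\sqrt{\frac{d_0+t}n};\qquad\text{(ii) }\ \sup_E\big|\sqrt{\mathbb P_nE}-\sqrt{\bar{\mathbb P}E}\big|\le C\sqrt{\frac{\log\Pi(2n)+t}n}.$$

*Proof.* These are the classical Vapnik–Chervonenkis bounds, and neither needs identical distributions. Part (i) follows from symmetrization, Dudley's bound and the bounded differences inequality (see Vershynin, 2018, Section 8.3).

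For (ii), take an independent copy $\mathbb P_n'$. For fixed $E$ we have $\mathbb E(\sqrt{\mathbb P_n'E}-\sqrt{\bar{\mathbb P}E})^2\le1/n$. So this difference is at most $\sqrt{2/n}$ in absolute value with probability at least $1/2$. Now swap each point with its copy at random. By Hoeffding's inequality, the right side of

$$\big|\sqrt{\mathbb P_nE}-\sqrt{\mathbb P_n'E}\big|\le\frac{|\mathbb P_nE-\mathbb P_n'E|}{\sqrt{\mathbb P_nE+\mathbb P_n'E}}$$

exceeds $v$ with conditional probability at most $2e^{-nv^2/2}$. Hence the supremum in (ii) exceeds $v+\sqrt{2/n}$ with probability at most $4\Pi(2n)e^{-nv^2/2}$. □

### 5.2 Correctness of a Vote

**Lemma 3.** *Let $y=X\theta+g+h+W$, where $\theta,g,h$ are deterministic, $\theta$ is supported on $A$, and $\|g\|_0\le\epsilon n$. Fix a set $T$ of $S$ features. There is an integer random variable $\Xi\ge0$, depending only on this column of noise, with the following properties.*

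1. *$\Pr(\Xi\ge m)\le e^{-20m}$ for every integer $m\ge1$.*
2. *For every $z\ge S+\Xi$ and every $\theta'$ supported on $T$ with*
$$\|\theta-\theta'\|_2>C_3\big(\rho(z)+\|h\|_1/n\big),\tag{4}$$
*the vote at level $z$ goes to $\theta$. Here $C_3$ is a sufficiently large constant.*

*Proof.* *Definition of $\Xi$.* Let $\mathcal C$ consist of the sets $E(u,I,\vartheta,J)$ with $u,\vartheta$ supported on $A\cup T$. Its VC dimension is at most $CS$.

Let $\mathcal C'$ be the subclass in which $u=\bar\theta-\bar\theta'$ and $\vartheta\in\{\bar\theta,\bar\theta'\}$ come from Step 1, at a scale $2^{-n}\ell<r<\ell$. There are at most $n$ such scales. At each one $\bar\theta$ is fixed, and a volume comparison leaves at most $C^S$ possibilities for $\bar\theta'$. So $\log\Pi(2n)\le C(S+\log n)$ for $\mathcal C'$.

Let $\Xi$ be the least integer $m\ge0$ for which Lemma 2(i) holds on $\mathcal C$ and Lemma 2(ii) holds on $\mathcal C'$, both with $t=20(m+1)+1$. Property 1 follows.

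Now take $z\ge S+\Xi$ and $\theta'$ satisfying (4). For large $C_3$ we have $r>2^{-n}\ell$ and $\|h\|_1/n\le\delta r$. Since $\rho(z)$ is finite, $\epsilon\le c_0\le1/4$. Rounding moves each candidate by at most $\delta r/2$. The residual vectors at $\bar\theta$ and $\bar\theta'$ are therefore $W+g+h'$ and $W+g+h'+b$, where $h'=h+X(\theta-\bar\theta)$, and

$$\|h'\|_1/n\le2K\delta r\le r/50,\qquad0.99r\le\|\bar\theta-\bar\theta'\|_2\le2.01r.\tag{5}$$

*The fluctuations.* Fix a grid frequency $\omega\le\delta/r$. Define $\bar Q$ as $\hat Q(\omega)$, with $\bar{\mathbb P}$ in place of $\mathbb P_n$. Each residual is a translate of the noise, so $\bar Q\le Q(\omega)$. Let $d$ be the supremum of $|\mathbb P_nE-\bar{\mathbb P}E|$ over the sets $E(\bar\theta-\bar\theta',I,\vartheta,J)$ with $\vartheta\in\{\bar\theta,\bar\theta'\}$ and $|J|\le1/\omega$. We claim that

$$d\le C\nu(\bar Q,z).$$

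If $r<\ell$, this is the combination of the two bounds that define $\Xi$. Suppose $r\ge\ell$. By (5), at least $2n/3$ indices have $g_i=0$ and $|h_i'|\le r$. Their residuals at $\bar\theta$ each fall, with probability at least $3/4$, in one common interval of length $\ell+2r\le1/\omega$. So $\bar Q\ge1/2$, and the bound on $\mathcal C$ alone proves the claim.

Put $v=(z+\log n)/n$. Then $|\hat Q-\bar Q|\le d\le C(\sqrt{\bar Qv}+v)$. Hence $\hat Q+v\asymp\bar Q+v$, and so $\nu(\hat Q,z)\asymp\nu(\bar Q,z)$.

The weights $\zeta_i$ are constant on each of three sets $\{i:b_i\in I\}$. By Lemma 1(ii), the sum defining $N_\omega(\vartheta)$ differs from its mean by at most $Cd$, uniformly in $t$. Choose $C_1$ so that this is at most $\lambda(\omega)/2$. We also have $\lambda(\omega)\le C_2\nu(Q(\omega),z)$ for a constant $C_2$.

*The means.* Write $a=a(\omega)$. The two mean functions are

$$\frac1n\sum_i\zeta_i\Gamma(t+g_i+h_i')\qquad\text{and}\qquad\frac1n\sum_i\zeta_i\Gamma(t+g_i+h_i'+b_i).$$

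By Lemma 1(i) and (5), deleting $g_i+h_i'$ changes each by at most $(2\epsilon+0.06\,\omega r/K)a$. After this deletion the first function vanishes, because $\sum_i\zeta_i=0$. For the second, Condition 1 gives

$$\frac1n\sum_i\zeta_ib_i=\frac1n\sum_i|b_i-\operatorname{med}|\ge\frac{0.99r}K.$$

Taylor's formula, Lemma 1(i) and $\omega r\le\delta$ now yield

$$\sup_t\Big|\frac1n\sum_i\zeta_i\Gamma(t+b_i)\Big|\ge\Big(\frac{0.99\,\omega r}K-\frac92\omega^2(2.01Kr)^2\Big)a\ge\frac{0.8\,\omega r}Ka.$$

Consequently, at every grid frequency,

$$N_\omega(\bar\theta')-N_\omega(\bar\theta)\ge\Big(\frac{\omega r}{2K}-4\epsilon\Big)a(\omega)-\lambda(\omega).\tag{6}$$

*The vote.* By (4) there is an admissible $\omega$ with $(\epsilon+\eta)/\omega<2r/C_3$, where $\eta=\eta(\omega,z)>0$. Let $\omega_1$ be the largest grid frequency not exceeding $\omega$. Either $\omega_1r=\delta$ or $\omega_1>\omega/2$. Thus

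$$\omega_1r\ge\min\{\delta/c_0,\ C_3/4\}\,(\epsilon+\eta).$$

For small $c_0$ and large $C_3$ this gives $\omega_1r/(2K)>4\epsilon+2C_2\eta$. Since $\lambda(\omega_1)\le C_2\eta\,a(\omega_1)$, the difference in (6) exceeds $\lambda(\omega_1)$ at $\omega_1$. At every higher grid frequency $\omega'$ it is at least $-\lambda(\omega')$. So the highest frequency that passes the threshold favors $\theta$. □

### 5.3 Proof of the Main Theorem

*Proof of Theorem 1.* Suppose first that $\Theta^0=\Theta^*_A$ is rational, and hence a candidate. Let $\Xi_{j,T}$ be given by Lemma 3 for task $j$ and support $T$. Put

$$U_{j,T}=\min\Big\{\frac{e^{\Xi_{j,T}}-1}q,\ \frac{\Xi_{j,T}}D\Big\}.$$

The inequality $e^y\le1+ye^y$ gives

$$\mathbb E\,e^{16DU_{j,T}}\le1+\frac{16D}q\sum_{m\ge1}e^{17m}e^{-20m}\le1+\frac Dq.$$

For fixed $T$ these variables are independent across tasks. Therefore $\Pr(\sum_jU_{j,T}\ge1/4)\le e^{-4D+D}$. There are at most $e^D$ supports. So, with probability at least $1-e^{-2D}$, we have $\sum_jU_{j,T}<1/4$ for every $T$.

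On this event, let $\Theta'\ne\Theta^0$ be a candidate supported on $T$ that $\Theta^0$ does not beat. Let $w$ be the weights of this pair. If $z_j(w)<S+\Xi_{j,T}$, then $w_j\le U_{j,T}$ by the definition of $z_j$. Such tasks therefore have total weight below $1/4$.

The tasks that do not vote for $\Theta^0$ have total weight at least $1/2$. By Lemma 3, tasks of total weight at least $1/4$ must violate (4). Since also $\|\theta^0_j-\theta_j'\|_2\le2B$,

$$\|\Theta^0-\Theta'\|_F^2\le4\sum_j\min\Big\{2B,\ C_3\Big(\rho_j(z_j(w))+\frac{\|h_j\|_1}n\Big)\Big\}^2.$$

This bounds $\mathcal D(\Theta^0)$, and (2) gives (3).

In general, choose candidates $\Theta^0\to\Theta^*_A$ supported on $A$, and add the columns of $X(\Theta_A^*-\Theta^0)$ to the $h_j$. The estimator and the probability bound do not depend on $\Theta^0$, so (3) follows in the limit. □

## 6 Proof of Theorem 2

By scaling, take $\sigma=1$. Let $f$ be the noise density. Put $V(u)=e^{u^2}$, $e^u$ or $u^3$ in the Gaussian, Cauchy or Laplace case. Given $\alpha>0$ and $\beta\ge0$, define $u_*\ge1$ by $V(u_*)=\max\{V(1),\beta/\alpha\}$. Then

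$$F(\alpha,\beta)\asymp\frac{\alpha+\beta}{u_*^2}\asymp\bar F(\alpha,\beta):=\inf_{u\ge1}\frac{\beta+\alpha V(u)}{u^2}.\tag{7}$$

Indeed, $u_*^2\asymp L(\beta/\alpha)$, and $u=u_*$ gives the upper bound on $\bar F$. For the lower bound, keep the term $\beta$ when $u<u_*$. When $u\ge u_*$, use $V(u)/u^2\ge cV(u_*)/u_*^2$.

The function $\bar F$ is nondecreasing in both arguments, homogeneous of degree one and superadditive. It is at least $c\alpha$.

*Proof of Theorem 2(a).* The characteristic function $\hat f$ is positive and decreasing on $[0,\infty)$. Hence $a(\omega)\ge\Gamma(0)\ge\hat f(3\omega)$.

In the Gaussian and Cauchy cases put $\alpha=z/n$. Then $\eta(u/6,z)^2\le\alpha V(u)$.

In the Laplace case put $\alpha=(z+\log n)/n$. Here $a(\omega)\ge1/(1+9\omega^2)$ and $Q(\omega)\le1/\omega$. So $\eta(u/6,z)^2\le C\alpha u^3$ whenever $1\le u\le1/\alpha$.

Take $\beta=\epsilon_j^2$ and $u=u_*$, so that $\alpha V(u_*)\le C(\alpha+\beta)$. When $\alpha,\beta\le c$, the frequency $u_*/6$ is admissible, and

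$$\rho_j(z)^2\le C\bar F(\alpha,\epsilon_j^2).\tag{8}$$

Our assumptions ensure this for every $z=z_j(w)$. By monotonicity and homogeneity, we may treat the summands of $\alpha$ separately at the cost of a constant.

The summand $S/n$ gives the first sum in $R$. For $Dw_j/n$, superadditivity gives

$$\sum_j\bar F(Dw_j/n,\epsilon_j^2)\le\bar F\Big(D/n,\sum_j\epsilon_j^2\Big).$$

In the Laplace case the remaining summands total at most $C\log(nq)/n$, which finishes that case.

In the other two cases put $l_j=\log(e+qw_j)$. For all $\beta\ge0$,

$$F(l_j,\beta)\le C\big(l_j^2+F(1,\beta)\big).$$

This is immediate if $\beta\le l_j^2$. Otherwise it follows from $L(\beta/l_j)\ge L(\sqrt\beta)\ge cL(\beta)$. Apply it with $\beta=n\epsilon_j^2$ and divide by $n$. Since $\sum_jl_j^2\le Cq$ and $q/n\le CR$, these terms total at most $CR$. Theorem 1 completes the proof. □

For the lower bound, many regression functions must be made to resemble *one* reference distribution. The next lemma does this at a corruption cost that is quadratic in the shift. As a result, only the upper inequality of Condition 1 is needed.

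**Lemma 4.** *Let $m\ge2$ be an integer, $\omega>0$, $\gamma\in(0,1]$ and $b_0=m/\omega$. There are probability measures $\mu_b$, $b\in\mathbb R$, on $[-b_0,b_0]$, with the same first $m$ moments, such that $\mu_0(\{0\})\ge1/3$ and*

$$1-\mu_b(\{b\})\le3\gamma+\frac{4\omega^2b^2}\gamma,\qquad\|\Phi_b\|_{L^1}\le2|b|+2\gamma b_0.$$

*Here $\Phi_b$ is the distribution function of $\mu_b-\mu_0$.*

*Proof.* By scaling, take $\omega=1$. By Bernstein's ellipse inequality, a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $\varrho^m$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$. For $\varrho=e^{1/m}$ this ellipse contains the disc of radius $1/m$. Rescaling and Cauchy's estimate show that a polynomial of degree at most $m$ bounded by $1$ on $[-m,m]$ has all coefficients at most $e$ in modulus.

The Hahn–Banach theorem now gives signed measures $\chi_2,\dots,\chi_m$ on $[-m,m]$, each of total variation at most $e$, with $\int y^{l'}d\chi_l=\mathbf1\{l=l'\}$ for $0\le l'\le m$. Put

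$$\chi=\sum_{l=2}^m2^{-l}|\chi_l|,\qquad Z=1+\gamma\chi(\mathbb R)\le1+2\gamma,\qquad\mu_0=\frac{\delta_0+\gamma\chi}Z,$$

where $\delta_0$ is the point mass at zero. For $|b|>1/2$, the choice $\mu_b=\mu_0$ satisfies the claims.

For $0<|b|\le1/2$, let $b'$ have the sign of $b$ and modulus $\min\{1/2,\gamma/(4|b|)\}$. Let $\pi_b$ be the mean-zero law on $\{b,-b'\}$. Its variance is $bb'\le\gamma/4$, so its moments satisfy $|\lambda_l|\le\gamma2^{-l}$ for $l\ge2$. Its mass at $-b'$ is at most $|b/b'|\le\gamma+4b^2/\gamma$. Define

$$\mu_b=\frac1Z\Big(\pi_b+\gamma\chi-\sum_{l=2}^m\lambda_l\chi_l\Big).$$

This is a probability measure with the same first $m$ moments as $\mu_0$. It dominates $\pi_b/Z$, which gives the first inequality.

Finally, $\|\Phi_b\|_{L^1}$ is the supremum of $\int\phi\,d(\mu_b-\mu_0)$ over 1-Lipschitz $\phi$ with $\phi(0)=0$. It is at most $\int|y|\,d\pi_b+em\sum_l|\lambda_l|\le2|b|+2\gamma m$. □

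**Lemma 5.** *Let $z\ge1$, let $0\le s\le n$ be an integer, and put $\epsilon=s/n$. There is a law $\mathbb Q$ on $\mathbb R^n$ with the following property. For every $b\in\mathbb R^n$ with $\|b\|_2^2\le c\,nF(z/n,\epsilon^2)$, there is a random $s$-sparse vector $g$, independent of the noise column $W$, such that*
$$\mathrm{KL}\big(\operatorname{Law}(b+g+W)\,\|\,\mathbb Q\big)\le z/200.$$

*Proof.* If $n\epsilon^2\le3z$, take $g=0$ and $\mathbb Q=\operatorname{Law}(W)$. This works because $nF\le4z$ and $\mathrm{KL}(f(\cdot-t)\|f)\le t^2/2$ for all three densities.

Otherwise define $u>1$ by $V(u)=n\epsilon^2/z$. By (7), $F(z/n,\epsilon^2)\le C\epsilon^2/u^2$. Let $\Lambda$ be the supremum of $\int(\Phi*f')^2/f$ over functions $\Phi$ supported on $[-b_0,b_0]$, with $\|\Phi\|_{L^1}\le1$, that are orthogonal to polynomials of degree less than $m$. We choose $m$ and $b_0$ so that

$$\omega=m/b_0\le Cu,\qquad(u^{-2}+b_0^2)\Lambda\le C/V(u).\tag{9}$$

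- *Gaussian.* Take $m=\lceil2u^2\rceil$ and $b_0=\sqrt m/e$. The Hermite expansion and $l!\ge(l/e)^l$ give $\Lambda\le\sum_{l\ge m}(l+1)b_0^{2l}/l!\le Cme^{-m}$.
- *Cauchy.* Take $m=\lceil u\rceil+1$ and $b_0=1/4$. On the complex disc $|y|\le1/2$, the function $f'(x-y)$ is analytic and bounded by $Cf(x)$. For $|y|\le b_0$ its Taylor remainder after degree $m-1$ is at most $C2^{-m}f(x)$. So $\Lambda\le C4^{-m}$.
- *Laplace.* Take $m=2$ and $b_0=1/u$. Everywhere $|\Phi*f'|\le1/2$. For $|x|>b_0$ and $|y|\le b_0$ we have $f'(x-y)=f'(x)e^{\pm y}$, so $|\Phi*f'(x)|\le2b_0f(x)$. Hence $\Lambda\le C/u$.

Apply Lemma 4 with $\gamma=\gamma_0\epsilon$, for a small constant $\gamma_0$. Let $\mathbb Q=(\mu_0*f)^{\otimes n}$, and draw $b_i+g_i\sim\mu_{b_i}$ independently. If $c$ is small in terms of $\gamma_0$, then $\|b\|_2^2\le n\gamma^2\min\{u^{-2},\omega^{-2}/4\}$. Hence $\mathbb E\|g\|_0\le4\gamma_0s$.

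We have $(\mu_{b_i}-\mu_0)*f=\Phi_{b_i}*f'$ and $\mu_0*f\ge f/3$. Moment matching makes $\Phi_{b_i}$ orthogonal to polynomials of degree less than $m$. Bounding KL by the chi-square divergence in each coordinate and using (9),

$$\mathrm{KL}\big(\operatorname{Law}(b+g+W)\,\|\,\mathbb Q\big)\le C\big(\|b\|_2^2+n\gamma^2b_0^2\big)\Lambda\le\frac{Cn\gamma^2}{V(u)}=C\gamma_0^2z.$$

It remains to condition on $\|g\|_0\le s$, an event of probability $\alpha\ge1-4\gamma_0$. For a mixture $P=\alpha P'+(1-\alpha)P''$, the chain rule gives

$$\alpha\,\mathrm{KL}(P'\|\mathbb Q)\le\mathrm{KL}(P\|\mathbb Q)+\mathsf h(\alpha),$$

where $\mathsf h$ is the binary entropy. Since $z\ge1$, a small enough $\gamma_0$ proves the lemma. □

*Proof of Theorem 2(b).* Take $S$ disjoint blocks of $N_0/2$ features each. Let $v$ have one entry $\pm S^{-1/2}$ in each block, with position and sign uniform and independent across blocks. Suppose that the mutual information satisfies

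$$I(v;Y)\le0.015\,S\log N_0.\tag{10}$$

Decode any estimate $\hat v$ by the nearest possible value in each block, and let $\mathcal H$ be the fraction of blocks decoded wrongly. Then $\|\hat v-v\|_2^2\ge\mathcal H/2$. Independence of the blocks, Fano's inequality and concavity give

$$0.985\log N_0\le\mathsf h(\mathbb E\mathcal H)+\mathbb E\mathcal H\,\log(N_0-1).$$

This forces $\mathbb E\mathcal H\ge0.4$ for every $N_0\ge2$. A variable in $[0,1]$ with such a mean is at least $0.1$ with probability at least $1/3$.

We use two priors. In both, a task with budget $z_j\ge1$ has amplitude $\kappa_j$, where $\kappa_j^2=cF(z_j/n,\epsilon_j^2)/K^2$. Given $\Theta^*$, its gross errors are drawn from Lemma 5, independently across tasks.

*Known support.* Take $N_0=2$, $z_j=S$ and $\theta_j^*=\kappa_jv_j$, with independent copies $v_j$ of $v$. Then $I(v_j;Y)\le S/200$, so (10) holds for each $j$. Apply the argument above to the average of the $\mathcal H_j$ with weights proportional to $\kappa_j^2$. With probability at least $1/3$, the squared error is at least $cR_1$, where $R_1=\sum_jF(S/n,\epsilon_j^2)$.

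*Unknown support.* Take $N_0=2\lfloor p/S\rfloor$, so that $D\le3S\log N_0$. Put $z_j=D\epsilon_j^2/\sum_l\epsilon_l^2$; if all $\epsilon_j$ vanish, put $z_1=D$ and the other $z_j=0$. Let $\theta_j^*=\kappa_jv$ with one common $v$. When $z_j<1$, take $\kappa_j=0$ and no gross errors. Then $I(v;Y)\le D/200$, so (10) holds.

Put $R_2=\sum_{j:z_j\ge1}F(z_j/n,\epsilon_j^2)$, and suppose $R_2>0$. For any estimator $\tilde\Theta$, the vector $\hat v=\tilde\Theta\kappa/\|\kappa\|_2^2$ satisfies $\|\tilde\Theta-v\kappa^\top\|_F\ge\|\kappa\|_2\|\hat v-v\|_2$. So the squared error is at least $cR_2$ with probability at least $1/3$.

Finally, $F$ is homogeneous and increasing in its first argument. Hence

$$F\Big(\frac Dn,\sum_j\epsilon_j^2\Big)=\sum_{j:z_j>0}F\Big(\frac{z_j}n,\epsilon_j^2\Big)\le R_1+R_2.$$

Thus $R\le2R_1+R_2$, and one of the two priors gives the claimed bound on average. Both priors are supported on pairs allowed by Condition 2, so some fixed pair attains it. □

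## 7 Proof of Theorem 3

*Uniform bounds.* We may assume $z_*\le c_0n$, since otherwise no frequency is admissible. Put $D_0=S\log(np)$. Standard Gaussian singular value bounds and a union bound show the following with probability at least $1-1/(2n)$. For all $4S$-sparse unit vectors $u$ and all nonempty sets $O$ of samples,

$$\Big|\frac{\|Xu\|_2^2}n-1\Big|+\frac{|\mathbf1^\top Xu|}n\le C\sqrt{\frac{D_0}n},\qquad\|(Xu)_O\|_2^2\le C\Big(|O|\log\frac{en}{|O|}+D_0\Big).\tag{11}$$

In particular, for $l\ge D_0$, the $l$-th largest $|x_i^\top u|$ is at most $C\sqrt{\log(en/l)}$.

Condition on $(X,\Theta^*,G^*)$. In every task, apply Lemma 2(ii) with $t=\log(2nq)$ to all sets $E(u,I,\theta,J)$ with $u$ being $2S$-sparse and $\theta$ being $S$-sparse. Here $\log\Pi(2n)\le CD_0$. All these bounds hold with probability at least $1-1/(2n)$. They are uniform in $\theta$, so they apply to the iterates, and they give $\hat\nu\le C\nu(Q(\omega),z_*)$.

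We claim that, uniformly in $\theta,\omega,t$ and $2S$-sparse unit $u$, the quantities

$$\frac{\hat\Gamma'(t)}\omega\qquad\text{and}\qquad\Psi(u)=\frac1n\sum_i(x_i^\top u)\,k(\omega(\hat r_i+t))$$

are within $C\hat\nu$ of their means, computed with these parameters held fixed. For the first, use Lemma 1(ii). For the second, clip $x_i^\top u$ at $C\sqrt{\log n}$. By (11), this changes the sum and its mean by at most $CD_0\sqrt{\log n}/n$. The clipped weight is $C\sqrt{\log n}$ times an average of signed indicators of sets $\{x^\top u\in I\}$. Lemma 1(ii) applies to each indicator, and the factor $\sqrt{\log n}$ is absorbed by the definition of $z_*$.

*One step.* Fix a task with $\tilde\epsilon\le c_0$; for other tasks there is nothing to prove. Let $\Delta=\theta^*-\theta$, $b=X\Delta$ and $a=a(\omega)$. Suppose $\varrho:=\omega\|\Delta\|_2\le c_1$. Lemma 1(i) gives, for all $t$,

$$|\hat\Gamma'(t)-\Gamma'(t)|\le C\omega\big[(\varrho+\epsilon)a+\hat\nu\big].\tag{12}$$

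For small $c_0,c_1$ it follows that $\hat a\ge a/2-C\hat\nu$. If the algorithm does not stop and $c_2$ is small, then $a\le3\hat a$.

The mean of $\Psi(u)$ is $n^{-1}\sum_i(x_i^\top u)\Gamma(t+b_i+g_i)$. By (11), deleting the $g_i$ changes it by at most $Ca(\tilde\epsilon+\sqrt{D_0/n})$. Expand $\Gamma(t+b_i)$ to first order. The remainder is at most

$$\frac{Ca}n\sum_i|x_i^\top u|\min\{\omega^2b_i^2,\ \omega|b_i|\}\le Ca\Big(\varrho^2+\frac{\varrho D_0\log n}n\Big).$$

To see this, use the linear bound and (11) on the indices of the $\lceil D_0\rceil$ largest entries of $|Xu|$ and of $|b|$. On the other indices, use the quadratic bound, Hölder's inequality and the bound on order statistics. The constant and linear terms are controlled by the first part of (11). Together with (12), this gives

$$|\Psi(u)-\hat\Gamma'(t)\,u^\top\Delta|\le C\big[(\varrho^2+\tilde\epsilon+\sqrt{z_*/n})\,a+\hat\nu\big].$$

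Lemma 1(ii) gives $\hat a\le C\hat Q$, and $\hat\nu\ge\sqrt{\hat Qz_*/n}$. So $\sqrt{z_*/n}\le C\hat\nu/\hat a$. Also $\|H_S(\xi)-\theta^*\|_2\le2\sup_uu^\top(\xi-\theta^*)$, the supremum being over $2S$-sparse unit vectors. The error after the update therefore satisfies

$$\omega\|\Delta_{\rm new}\|_2\le C\big(\varrho^2+\tilde\epsilon+\hat\nu/\hat a\big).\tag{13}$$

*All stages.* Choose $c_1\le1/(4C)$, and then $c_2,c_0$ with $C(c_0+c_2)\le c_1/4$. The right side of (13) is then at most $c_1/2$. So the condition $\varrho\le c_1$, which holds initially, survives each update and each doubling of $\omega$. Iterating (13) through a completed stage gives, for a universal $C_4$,

$$\|\theta^{(m)}-\theta^*\|_2\le\beta_m+\mu_m,\qquad\beta_m=C_4\tilde\epsilon/\omega_m.$$

Since $\beta_m$ is nonincreasing, $\operatorname{crit}(m)\le2(\beta_m+\mu_m)$. Let $\hat m$ be the selected stage and $m$ any completed stage. If $\hat m\ge m$, the error is at most $\beta_m+\operatorname{crit}(m)$. If $\hat m<m$, it is at most $\operatorname{crit}(m)+\beta_m+2\mu_m$. In both cases it is at most $4(\beta_m+\mu_m)$. The final projection does not increase it.

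Let $\omega$ be admissible for $\tilde\rho$, and write $\eta=\eta(\omega,z_*)\ge1/n$. If $\omega<\omega_0$, then $\eta/\omega\ge B/c_1$, and the trivial error bound $2B$ suffices. Otherwise let $m$ be the last stage with $\omega_m\le\omega$. Up to that stage $\hat\nu\le C\eta a$. For small $c_0$ this gives $\hat a\ge a/3$ and $\hat\nu/\hat a\le C\eta\le c_2$. So stage $m$ is completed, with $\hat\eta_m\le C\eta$.

Either $\omega_m>\omega/2$, or $m=2n$ and $\omega_m\ge c_12^n/B$. The error is thus at most $C(\tilde\epsilon+\eta)/\omega+C2^{-n}B$. Taking the infimum over $\omega$ proves the theorem. □
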